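\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket,bbm,fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\eye}{\mathbbm{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\begin{document}

\title{The exact strong converse exponent of quantum state merging
with limited entanglement and communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum state merging uses two resources, entanglement and classical
communication. Its strong converse exponent was recently found when one of them
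is free. We find it when both are limited, for independent copies of any
finite-dimensional pure state. The resources counted are the net number of
ebits and the number of bits sent to the receiver. The exponent has a
single-letter formula with two R\'enyi parameters. The converse holds at every
block length and for any finite number of rounds of two-way LOCC, and a one-way
protocol meets it up to a polynomial factor. The exponent can be strictly larger
than both of the known ones. The same formula gives the exponent of coherent
state merging. We also determine the exponent for any number of senders with free
classical communication, as an optimization over analytic discs in the
single-copy space.
\end{abstract}

\section{Introduction}

A coding theorem locates the rate at which a task becomes possible. A strong
converse says that every protocol fails completely on the wrong side of this
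rate, and one may then ask how fast it fails. For classical channels the answer
is given by Arimoto's bound \cite{arimoto}, which Dueck and K\"orner showed to be
tight \cite{dueck}.

We study this question for quantum state merging. Here Alice hands her part of a
pure state $\psi_{ABR}$ to Bob by local operations and classical communication
(LOCC). Horodecki, Oppenheim and Winter \cite{how} showed that this takes
$S(A|B)_\psi$ ebits and $I(A:R)_\psi$ classical bits per copy. Sharma
\cite{sharma} proved that the fidelity decays exponentially if either rate is too
small, under LOCC for the first rate and under one-way LOCC for the second. He
left open whether his exponents could be improved. Leditzky, Wilde and Datta
\cite{lwd} extended the method to coherent state merging and other tasks.

Two exact results have been obtained since. Berta, Cheng, Rubboli and Tomamichel
\cite{bcrt} found the exponent for the entanglement rate, for one-way protocols
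with unlimited communication. George, Berta and Tomamichel \cite{gbt} found the
exponent for the communication rate with unlimited entanglement, with or without
messages from Bob to Alice. The communication exponent is also treated in
Refs.~\cite{yao,split}.

These results leave open what happens when both resources are scarce. We show
that the answer is not, in general, the larger of the two known exponents. It is
a supremum over a triangle of parameters, and the known exponents come from two
edges of this triangle. We determine the optimal fidelity up to a polynomial
factor for all pairs of rates (Theorem~\ref{thm:main}), and we give states for
which every interior point of the triangle is needed
(Proposition~\ref{prop:strict}). It follows that two-way communication never
changes the exponent, although it can lower the entanglement cost for a single
copy \cite{ym}. We then treat quantum communication
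(Theorem~\ref{thm:coherent}) and several senders (Theorem~\ref{thm:multi}).

The converse interpolates between three inequalities. Writing the fidelity as a
norm and interpolating between two norms is the approach of Ref.~\cite{gbt}. The
third inequality, which accounts for entanglement, is a form of the reduction
criterion \cite{reduction} that also underlies Ref.~\cite{sharma}. For
achievability we do not use the pinching and blocking arguments of
Refs.~\cite{bcrt,yao}. We show instead that a minimizer of the converse bound
provides three local filters, and that one type class of the filtered state
suffices for the protocol. Local filters are optimized in a similar way in the
theory of quantum functionals \cite{cvz,vrana,sdw}.

All Hilbert spaces are finite-dimensional, $|X|$ is the dimension of $X$, and
$\log$ has base $2$. We write $S$ for the von Neumann entropy,
$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity, and $\Phi_K$ for
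the maximally entangled state of Schmidt rank $K$. Identity factors are often
omitted. For a vector $v$, not necessarily normalized, and a group $X$ of
subsystems, $v_X$ is the marginal of $\proj v$ on $X$. We put
\begin{equation}
\|v\|_{X,p}=\|\sqrt{v_X}\|_p ,\qquad 1\le p\le\infty .
\end{equation}
This is the Schatten $p$-norm of $v$ arranged as a matrix between $X$ and the
remaining systems. It is multiplicative under tensor products, and it does not
increase under a contraction on either side of the cut. H\"older's inequality
gives
\begin{equation}\label{eq:holder}
|\braket{\xi|v}|\le\|\xi\|_{X,\infty}\|v\|_{X,1},\qquad
\inf_\sigma\bra v\sigma^{-1}\ket v=\|v\|_{X,1}^2 ,
\end{equation}
where $\sigma$ runs over the invertible states on $X$.

\section{Form of the bounds}

Let $F_n(E,C)$ be the best fidelity for merging $n$ copies with a net cost of at
most $nE$ ebits and at most $nC$ bits from Alice to Bob. The bounds of
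Ref.~\cite{sharma} involve one rate at a time. For example, for $1<\alpha\le2$,
\begin{equation}\label{eq:old}
\log F_n(E,C)^2\le-n\,\frac{\alpha-1}{\alpha}
\Big[S_{\frac1{2-\alpha}}(AB)_\psi-S_{2-\alpha}(B)_\psi-E\Big],
\end{equation}
where $S_\alpha$ is the R\'enyi entropy. Our bounds involve both rates. They are
indexed by the triangle $\Delta=\{(s,t):s,t\ge0,\ s+t\le1\}$ and read
\begin{equation}
\log F_n(E,C)^2\le-n\,[\Lambda(s,t)-sE-tC],
\end{equation}
with $\Lambda$ defined in \eqref{eq:Lambda} below. The best of them has exponent
\begin{equation}\label{eq:G}
G(E,C)=\sup_{(s,t)\in\Delta}\,[\Lambda(s,t)-sE-tC].
\end{equation}
We prove that $-\log F_n(E,C)^2=nG(E,C)+O(\log(n+1))$, uniformly in the rates.
Hence no exponential bound, \eqref{eq:old} included, has a larger exponent.

We write $x\lesssim y$ if $x\le(n+1)^cy$ for all $n\ge1$, where $c$ depends only
on the single-copy dimensions. We write $x\approx y$ if $x\lesssim y\lesssim x$.
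Throughout, $u$ stands for $1-s-t$.

\section{A R\'enyi quantity with two parameters}\label{sec:quantity}

We restrict the three spaces to the supports of $\psi_A$, $\psi_B$ and $\psi_R$,
so that these marginals are invertible. This does not change any optimal
fidelity. Put
\begin{equation}
\ket T=\psi_R^{1/2}\ket\psi ,
\end{equation}
and for $(s,t)\in\Delta$ define
\begin{equation}\label{eq:Lambda}
\Lambda(s,t)=-\log\,\inf_{\sigma,\tau}
\big\|\,(\sigma^{-(s+t)/2}\otimes\tau^{-u/2})\,T\,\big\|_{A,\frac2{1-t}}^2 .
\end{equation}
Here $\sigma$ and $\tau$ are invertible states on $B$ and on $R$ respectively.

The two edges through the origin give known quantities. For $t=0$, minimizing
over $\tau$ by H\"older's inequality gives
$\Lambda(s,0)=sH^\uparrow_{\alpha,\alpha/2}(A|B)_\psi$ with $\alpha=2/(2-s)$,
in the notation of Ref.~\cite{bcrt}. For $s=0$, write
$\|v\|^2_{A,2/(1-t)}=\max_\omega\bra v\omega^t\ket v$ over states $\omega$ on
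$A$. The minimax theorem and H\"older's inequality for $\sigma$ then give
$\Lambda(0,t)=t\,\mathcal I_{1/(1+t)}(R;A)_\psi$, with the R\'enyi mutual
information of Ref.~\cite{gbt} (see \cite[Eq.~(21)]{yao}). So the two known
exponents are
\begin{equation}\label{eq:edges}
G_{\rm ent}(E)=\sup_{0\le s\le1}[\Lambda(s,0)-sE],\qquad
G_{\rm com}(C)=\sup_{0\le t\le1}[\Lambda(0,t)-tC].
\end{equation}
These identifications serve only for comparison, and no proof below uses them.

Our first lemma will give the converse.

\begin{lemma}\label{lem:interp}
Let $J\ge0$ act on $ABR$, let $\sigma$ and $\tau$ be invertible states on $B$ and
$R$, and let $c_1,c_2>0$. Suppose that
\begin{equation}\label{eq:three}
J\le\tau^{-1},\qquad J\le c_1\sigma^{-1},\qquad
\bra v\sigma^{1/2}J\sigma^{1/2}\ket v\le c_2\|v\|_{A,\infty}^2
\quad\text{for all }v .
\end{equation}
Then, for all $(s,t)\in\Delta$ and all vectors $v$,
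\begin{equation}
\bra vJ\ket v\le c_1^s\,c_2^t\,
\big\|(\sigma^{-(s+t)/2}\otimes\tau^{-u/2})\,v\big\|_{A,\frac2{1-t}}^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $t=1$ this is the third hypothesis. Let $t<1$ and $\theta=s/(1-t)$. The
operator $J^{1/2}(\sigma^{z/2}\otimes\tau^{(1-z)/2})$ has norm at most $1$ when
$\operatorname{Re}z=0$, and at most $\sqrt{c_1}$ when $\operatorname{Re}z=1$. By
the three-lines theorem,
\begin{equation}\label{eq:W0}
\|J^{1/2}W_0\|_\infty\le c_1^{\theta/2},\qquad
W_0=\sigma^{\theta/2}\otimes\tau^{(1-\theta)/2}.
\end{equation}
The operator $W_1=\sigma^{1/2}$ commutes with $W_0$, and
$W_0^{1-t}W_1^t=\sigma^{(s+t)/2}\otimes\tau^{u/2}$. By scaling we may assume that
$v=W_0^{1-t}W_1^ty$ with $\|y\|_{A,2/(1-t)}=1$. Take a Schmidt decomposition
$y=\sum_i\lambda_i\ket{a_i}_A\ket{b_i}_{BR}$ with $\lambda_i>0$, and set
\begin{equation}
y(z)=\sum_i\lambda_i^{(1-z)/(1-t)}\ket{a_i}\ket{b_i},\qquad
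g(z)=J^{1/2}W_0^{1-z}W_1^z\,y(z).
\end{equation}
The function $g$ is entire and is bounded on the strip
$0\le\operatorname{Re}z\le1$. Imaginary powers of $W_0$ and $W_1$ are unitaries
on $BR$. On $\operatorname{Re}z=0$ the vector $y(z)$ has unit length, so
$\|g(z)\|\le c_1^{\theta/2}$ by \eqref{eq:W0}. On $\operatorname{Re}z=1$ we have
$\|y(z)\|_{A,\infty}=1$, so $\|g(z)\|\le\sqrt{c_2}$ by the third hypothesis. The
three-lines theorem gives $\|J^{1/2}v\|=\|g(t)\|\le c_1^{s/2}c_2^{t/2}$.
\end{proof}

The second lemma extracts a filtered state from the optimization in
\eqref{eq:G}. It will give the matching protocol.

\begin{lemma}\label{lem:filter}
Let $E,C\in\mathbb R$ and $\epsilon>0$. There are an interior point $(s,t)$ of
$\Delta$, a number $\mu>0$ and a unit vector $\phi$ on $ABR$, with invertible
marginals $\omega=\phi_A$, $\sigma=\phi_B$ and $\tau=\phi_R$, such that
\begin{equation}\label{eq:filter}
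\ket T=\sqrt\mu\;\omega^{-t/2}\otimes\sigma^{(s+t)/2}\otimes\tau^{u/2}\ket\phi
\end{equation}
and
\begin{equation}\label{eq:value}
w+\min\{r,\ E+b,\ C+b-a\}\ge-G(E,C)-3\epsilon .
\end{equation}
Here $a=S(\omega)$, $b=S(\sigma)$, $r=S(\tau)$ and
$w=\log\mu+ta-(s+t)b-ur$.
\end{lemma}

\begin{proof}
For $s,t,u>0$ and invertible states $\sigma,\tau$, put
\begin{equation}
Y=\sigma^{-(s+t)},\quad Z=\tau^{-u},\quad v=(Y\otimes Z)^{1/2}T,\quad
\mu=\big(\tr v_A^{1/(1-t)}\big)^{1-t}.
\end{equation}
Thus $\mu$ is the squared norm in \eqref{eq:Lambda}. It is a smooth function of
$(s,t,\sigma,\tau)$, because $v_A$ is invertible. We minimize
\begin{equation}
f=\log\mu+sE+tC-\epsilon\ln(stu)
\end{equation}
over all four variables.

We first check that the minimum is attained. Since $Y,Z\ge\eye$,
\begin{equation}\label{eq:coercive}
|A|\,\mu\ge\|v\|^2\ge\max\{\tr T_BY,\ \tr T_RZ\}\ge\|T\|^2 .
\end{equation}
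So $\log\mu+sE+tC$ is bounded below, and on a sublevel set of $f$ the numbers
$s,t,u$ are bounded away from $0$. As $T_B$ and $T_R$ are invertible,
\eqref{eq:coercive} then keeps the eigenvalues of $\sigma$ and $\tau$ away from
$0$ as well. The sublevel sets are therefore compact. We fix a minimizer.

Define a state $\omega$ by $v_A=\mu\,\omega^{1-t}$, and let
$\phi=\mu^{-1/2}\omega^{t/2}v$. Then $\phi_A=\omega$, so $\phi$ is a unit vector,
and \eqref{eq:filter} holds. We differentiate $\mu$ as a function of $Y$, $Z$ and
the parameter $t$ in the norm. Using $v_A=\tr_{BR}[(Y\otimes Z)\proj T]$, we get
\begin{equation}\label{eq:diff}
d\ln\mu=\tr[Y^{-1/2}\phi_BY^{-1/2}\,dY]+\tr[Z^{-1/2}\phi_RZ^{-1/2}\,dZ]
+\tr[\omega\ln\omega]\,dt .
\end{equation}

Keep $s$, $t$ and $\tau$ fixed. Varying $\sigma$ amounts to varying $Y>0$ subject
to $\tr Y^{-1/(s+t)}=1$. By the Lagrange condition, $Y^{-1/2}\phi_BY^{-1/2}$ is
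proportional to $Y^{-1/(s+t)-1}$. So $\phi_B$ is proportional to $\sigma$, and
the two are equal because both have trace one. In the same way $\phi_R=\tau$.

Now keep $\sigma$ and $\tau$ fixed. By \eqref{eq:diff},
\begin{equation}\label{eq:partials}
\partial_s\log\mu=b-r,\qquad\partial_t\log\mu=b-r-a .
\end{equation}
Put $x=E+b-r$ and $y=C+b-r-a$. The conditions $\partial_sf=\partial_tf=0$ become
$x=\epsilon/s-\epsilon/u$ and $y=\epsilon/t-\epsilon/u$. Hence
\begin{equation}
\min\{0,x,y\}\ge-\epsilon/u=sx+ty-3\epsilon .
\end{equation}
The left side of \eqref{eq:value} equals $w+r+\min\{0,x,y\}$, so it is at least
\begin{equation}
w+r+sx+ty-3\epsilon=\log\mu+sE+tC-3\epsilon\ge-G(E,C)-3\epsilon ,
\end{equation}
where the last step uses $\log\mu\ge-\Lambda(s,t)$.
\end{proof}

\section{Exact exponent for quantum state merging}

\begin{definition}[State merging]\label{def:merge}
A merging protocol for a pure state $\psi_{ABR}$ is an LOCC channel
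$\cM:AA_0\otimes BB_0\to A_1\otimes B_1B'B$ with finitely many rounds, where $B'$
is a copy of $A$. The registers $A_0B_0$ start in $\Phi_K$, and $A_1$ and $B_1$
have dimension $L$. The fidelity of the protocol is
\begin{equation}
F=F\big(\cM(\psi_{ABR}\otimes\Phi_K),\ \Phi_L\otimes\psi_{B'BR}\big).
\end{equation}
Each message has a fixed finite alphabet, and $M$ is the product of the sizes of
Alice's alphabets. Bob's messages are not counted. For $E\in\mathbb R$ and
$C\ge0$, let $F_n(E,C)$ be the supremum of $F$ over the protocols for
$\psi^{\otimes n}$ with $K/L\le2^{nE}$ and $M\le2^{nC}$. Let $F_n^\to(E,C)$ be the
supremum over those whose only message goes from Alice to Bob.
\end{definition}

The first-order rates are known.

\begin{theorem}[Horodecki, Oppenheim and Winter \cite{how}]\label{thm:how}
If $E>S(A|B)_\psi$ and $C>I(A:R)_\psi$, then $F_n^\to(E,C)\to1$.
\end{theorem}

Our main result covers all pairs of rates.

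\begin{theorem}[Exact exponent for both rates]\label{thm:main}
Let $\psi_{ABR}$ be a finite-dimensional pure state. There is a constant $\kappa$,
depending only on $|A|$, $|B|$ and $|R|$, such that for all $n\ge1$,
$E\in\mathbb R$ and $C\ge0$,
\begin{equation}
(n+1)^{-\kappa}\,2^{-nG(E,C)}\le F_n^\to(E,C)^2\le F_n(E,C)^2\le2^{-nG(E,C)} .
\end{equation}
\end{theorem}

Both halves of the proof use the vector
$\ket\Gamma=\psi_R^{-1/2}\ket\psi_{B'BR}$. Its marginal on $R$ is $\eye$, and its
marginal on $B'B$ is a projector. We write $\Gamma=\proj\Gamma$.

\subsection{Converse with LOCC}

To a protocol we attach the positive operator
\begin{equation}\label{eq:J}
J=\bra{\Phi_K}\cM^\dagger(\Phi_L\otimes\Gamma)\ket{\Phi_K}
\end{equation}
on $ABR$. Since $\cM$ does not act on $R$, the factor $\psi_R^{1/2}$ can be moved
from the target state to the input. This gives
\begin{equation}\label{eq:FJ}
F^2=\bra TJ\ket T .
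\end{equation}
The next lemma needs only $\psi_R$ to be invertible.

\begin{lemma}\label{lem:J}
For all invertible states $\sigma$ on $B$ and $\tau$ on $R$, the operator $J$
satisfies \eqref{eq:three} with $c_1=K/L$ and $c_2=M$.
\end{lemma}

\begin{proof}
The vector $\tau^{1/2}\ket\Gamma$ has unit length, so
$\Phi_L\otimes\Gamma\le\tau^{-1}$. The map $\cM^\dagger$ is unital and completely
positive and does not act on $R$. Hence $J\le\tau^{-1}$.

For the second inequality, let $\cM'$ be the channel obtained from $\cM$ by
feeding $K^{-1}\sum_i\proj{ii}$ into $A_0B_0$. It has product Kraus operators
$X_j\otimes Y_j$, with $X_j:A\to A_1$ and $Y_j:B\to B_1B'B$. From
$\Phi_K\le\sum_i\proj{ii}$ we get
\begin{equation}
\sigma^{1/2}J\sigma^{1/2}\le\frac KL\sum_j\proj{w_j},\qquad
w_j=\sum_{l=1}^La_{jl}\otimes b_{jl},
\end{equation}
where $a_{jl}=X_j^\dagger\ket l$ and
$b_{jl}=\sigma^{1/2}Y_j^\dagger\ket l\ket\Gamma$. By the Cauchy--Schwarz
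inequality and $\Gamma_{B'B}\le\eye$,
\begin{equation}
\proj{w_j}\le\Big(\sum_l\|b_{jl}\|^2\Big)\sum_l\proj{a_{jl}}\otimes\eye_{BR}
\le\tr[\sigma Y_j^\dagger Y_j]\;X_j^\dagger X_j\otimes\eye_{BR}.
\end{equation}
The right side sums over $j$ to $\eye$, because
$\sum_jX_j^\dagger X_j\otimes Y_j^\dagger Y_j=\eye$. Thus
$J\le(K/L)\sigma^{-1}$.

The third inequality is the familiar argument in which Bob guesses Alice's
messages (see \cite{gbt}). Write $\cM=\sum_{x,y}\cA_{x,y}\otimes\cB_{x,y}$, where
$x$ lists Alice's messages and $y$ lists Bob's. These maps are completely
positive, $\sum_x\cA_{x,y}$ is trace preserving for each $y$, and
$\sum_y\cB_{x,y}$ is trace preserving for each $x$. Therefore
\begin{equation}
\cD(\,\cdot\,)=\frac1M\sum_{x,y}\tr_{B_1}\cB_{x,y}(\,\cdot\otimes\eye_{B_0}/K)
\end{equation}
is a channel from $B$ to $B'B$. Using $\Phi_L\le\eye$ and
$\cA_{x,y}^\dagger(\eye)\le\eye$ in \eqref{eq:J} gives
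$J\le M\,\eye_A\otimes\cD^\dagger(\Gamma)$. The positive operator
$\zeta=\sigma^{1/2}\cD^\dagger(\Gamma)\sigma^{1/2}$ on $BR$ has trace
$\tr[\cD(\sigma)\Gamma_{B'B}]\le1$. So
\[
\bra v\sigma^{1/2}J\sigma^{1/2}\ket v\le M\tr[\zeta\,v_{BR}]
\le M\|v\|_{A,\infty}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:J} and~\ref{lem:interp} to a protocol for
$\psi^{\otimes n}$, with the states $\sigma^{\otimes n}$ and $\tau^{\otimes n}$
and the vector $T^{\otimes n}$. By \eqref{eq:FJ} and multiplicativity of the
norm,
\begin{equation}
F^2\le(K/L)^sM^t\,
\big\|(\sigma^{-(s+t)/2}\otimes\tau^{-u/2})T\big\|_{A,\frac2{1-t}}^{2n}.
\end{equation}
Insert $K/L\le2^{nE}$ and $M\le2^{nC}$, and take the infimum over $\sigma$,
$\tau$ and $(s,t)$.
\end{proof}

\subsection{Achievability with one-way LOCC}

We first let Alice send a quantum register $\bar A$, with no prior entanglement.
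She will teleport it afterwards. Bob's decoder is the one from Uhlmann's theorem.

\begin{lemma}\label{lem:decoder}
Let $V:A\to\bar AA_1$ be a contraction, with $|A_1|=L$. Suppose that Alice applies
a channel having $V$ as a Kraus operator and sends $\bar A$. Then Bob has a
decoder for which $F\ge L^{-1/2}\|VT\|_{A_1R,1}$.
\end{lemma}

\begin{proof}
Take a Schmidt decomposition
$VT=\sum_j\lambda_j\ket j_{A_1R}\ket{h_j}_{\bar AB}$, and extend the $\ket j$ to
an orthonormal basis. The vector $\sqrt L\ket{\Phi_L}\ket\Gamma$ has marginal
$\eye$ on $A_1R$, so it equals $\sum_j\ket j\ket{g_j}$ with orthonormal $g_j$.
Bob applies a channel having $W=\sum_{j:\lambda_j>0}\ket{g_j}\bra{h_j}$ as a
Kraus operator. Then
$F\ge|\bra{\Phi_L}\bra\Gamma WV\ket T|=L^{-1/2}\sum_j\lambda_j$.
\end{proof}

Alice's encoder is a random unitary, as in Ref.~\cite{adhw}. We estimate its
fidelity in a way that remains useful when the fidelity is small.

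\begin{lemma}\label{lem:oneshot}
Let $\Pi=\Pi_A\otimes\Pi_B\otimes\Pi_R$ be a product of projectors, and let $d$ be
the rank of $\Pi_A$. Suppose that $\Pi T=\sqrt\nu\,y$ with $\nu>0$ and $\|y\|=1$.
For every integer $D\ge1$ and every $\eta>0$, there is a protocol with one quantum
message of dimension $D$, no prior entanglement, $L\ge\eta D$, and
\begin{equation}\label{eq:oneshot}
F^2\ge\frac{\nu}{2\tr y_R^2+(\eta+2d/D^2)\tr y_B^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $L=\lceil\max\{d/D,\eta D\}\rceil$. Since $DL\ge d$, there is a map
$V_0:A\to\bar AA_1$ with $V_0^\dagger V_0=\Pi_A$. Let $V=UV_0$ with $U$ a Haar
random unitary, and let $z=Vy$, a unit vector. We have
\begin{equation}\label{eq:fourth}
\|VT\|_{A_1R,1}^2\ge\nu\,\|z\|_{A_1R,1}^2\ge\frac{\nu}{\tr z_{\bar AB}^2},
\end{equation}
where the first inequality holds because $\Pi_B$ and $\Pi_R$ are contractions,
and the second is H\"older's inequality
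$(\sum_j\lambda_j^2)^3\le(\sum_j\lambda_j)^2\sum_j\lambda_j^4$.

Let $\mathbb F_X$ swap two copies of $X$. If $DL>1$, the Haar average of
$(U^\dagger)^{\otimes2}\,\mathbb F_{\bar A}\,U^{\otimes2}$ is
\begin{equation}
\frac{D(L^2-1)}{D^2L^2-1}\,\eye+\frac{L(D^2-1)}{D^2L^2-1}\,\mathbb F_{\bar AA_1}.
\end{equation}
The two coefficients are at most $1/D$ and $1/L$. Since
$\tr y_{AB}^2=\tr y_R^2$, some $U$ satisfies
$\tr z_{\bar AB}^2\le D^{-1}\tr y_B^2+L^{-1}\tr y_R^2$. This also holds trivially
if $DL=1$. By Lemma~\ref{lem:decoder} and \eqref{eq:fourth},
\begin{equation}
F^2\ge\frac{\nu}{(L/D)\tr y_B^2+\tr y_R^2}.
\end{equation}

Finally, $L/D\le\eta+d/D^2+1/D$. If $D\le d$, then $1/D\le d/D^2$. If $D>d$, we
apply the Cauchy--Schwarz inequality to
$\tr y_B^2=\tr[y_{AB}(\Pi_A\otimes y_B)]$ and get $\tr y_B^2\le d\tr y_R^2$, so
that $D^{-1}\tr y_B^2\le\tr y_R^2$. Both cases give \eqref{eq:oneshot}.
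\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:filter} with $\epsilon=1/n$. Choose eigenbases of $\omega$,
$\sigma$ and $\tau$, with eigenvalues $\omega_i$, $\sigma_j$ and $\tau_k$. These
eigenvalues are the three marginals of the distribution
$p_{ijk}=|\braket{ijk|\phi}|^2$. Let $(n_{ijk})$ be the counts that
Lemma~\ref{lem:round} in the appendix gives for this distribution, and put
\begin{equation}
\bar\omega=\prod_{i,j,k}\omega_i^{n_{ijk}},\qquad
\bar\sigma=\prod_{i,j,k}\sigma_j^{n_{ijk}},\qquad
\bar\tau=\prod_{i,j,k}\tau_k^{n_{ijk}} .
\end{equation}
We have $\log\bar\omega+na=\sum_{i,j,k}(n_{ijk}-np_{ijk})\log\omega_i$ and
$p_{ijk}\le\omega_i\le1$, and likewise for $\sigma$ and $\tau$. So
Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:typical}
\bar\omega\approx2^{-na},\qquad\bar\sigma\approx2^{-nb},\qquad
\bar\tau\approx2^{-nr}.
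\end{equation}
The implied constants do not depend on $\phi$, which may vary with $n$.

Let $\Pi_A$, $\Pi_B$ and $\Pi_R$ be the spectral projectors of
$\omega^{\otimes n}$, $\sigma^{\otimes n}$ and $\tau^{\otimes n}$ for the
eigenvalues $\bar\omega$, $\bar\sigma$ and $\bar\tau$. Their product $\Pi$ fixes
every basis vector with counts $(n_{ijk})$. Hence
$\pi=\|\Pi\phi^{\otimes n}\|^2\gtrsim1$, again by Lemma~\ref{lem:round}. The $n$th
tensor power of the filter in \eqref{eq:filter} commutes with $\Pi$ and is a
scalar on its range. So $\Pi T^{\otimes n}=\sqrt\nu\,y$ with
\begin{equation}
y=\pi^{-1/2}\,\Pi\phi^{\otimes n},\qquad
\nu=\pi\mu^n\bar\omega^{-t}\bar\sigma^{s+t}\bar\tau^u\gtrsim2^{nw}.
\end{equation}
The rank of $\Pi_A$ satisfies $d\le1/\bar\omega\lesssim2^{na}$. Also
$y_{B^n}\le\pi^{-1}\Pi_B\sigma^{\otimes n}\Pi_B$, so
$\tr y_{B^n}^2\le\bar\sigma/\pi\lesssim2^{-nb}$. Likewise
$\tr y_{R^n}^2\lesssim2^{-nr}$.

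Now take any integer $D$ and any $\eta$ with
\begin{equation}\label{eq:choice}
D\ge\tfrac14\,2^{nC/2},\qquad0<\eta\le2\cdot2^{-nE}.
\end{equation}
Lemma~\ref{lem:oneshot} and \eqref{eq:value} give a protocol with $L\ge\eta D$
and
\begin{equation}\label{eq:achieve}
F^2\gtrsim\frac{2^{nw}}{2^{-nr}+2^{-n(E+b)}+2^{-n(C+b-a)}}
\ge\frac1{24}\,2^{-nG(E,C)}.
\end{equation}
Choose $D=\lfloor2^{nC/2}\rfloor$ and $\eta=2^{-nE}$, and teleport the message.
The result is a one-way protocol with $K=D$, $K/L\le2^{nE}$ and
$M=D^2\le2^{nC}$.
\end{proof}

\subsection{Comparison with the exponents for one rate}

The exponent $G(E,C)$ is positive exactly when $E<S(A|B)_\psi$ or
$C<I(A:R)_\psi$. Indeed, take $\sigma=\psi_B$ and $\tau=\psi_R$ in
\eqref{eq:Lambda}. At the origin we then have $\mu=1$ and $\phi=\psi$, and the
derivatives \eqref{eq:partials} equal $-S(A|B)_\psi$ and $-I(A:R)_\psi$. This
proves positivity when either rate is too small. In the other case $G=0$ by
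Theorems~\ref{thm:how} and~\ref{thm:main}, since $G$ is Lipschitz continuous.

Clearly $G\ge\max\{G_{\rm ent},G_{\rm com}\}$. The inequality can be strict.

\begin{proposition}\label{prop:strict}
Let $p$ and $q$ be non-uniform probability vectors with positive entries. Let
$A=A'A''$ and
$\ket\psi=\sum_i\sqrt{p_i}\ket{ii}_{A'R}\otimes\sum_j\sqrt{q_j}\ket{jj}_{A''B}$.
Then each interior point of $\Delta$ is the unique maximizer in \eqref{eq:G} for
some $E\in\mathbb R$ and $C>0$. These pairs of rates fill an open set, on which
\begin{equation}
G(E,C)>\max\{G_{\rm ent}(E),\,G_{\rm com}(C)\}.
\end{equation}
\end{proposition}

\begin{proof}
Regard $p$ and $q$ as diagonal matrices. As a matrix between $A$ and $RB$, the
vector in \eqref{eq:Lambda} is $\tau^{-u/2}p\otimes\sigma^{-(s+t)/2}q^{1/2}$. For
$X>0$, H\"older's inequality gives
$\inf_\sigma\|\sigma^{-\gamma}X\|_k=\|X\|_{k'}$ with $1/k'=1/k+\gamma$, the
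optimal $\sigma$ being proportional to $X^{k'}$ when $\gamma>0$. Therefore
\begin{equation}
\Lambda(s,t)=-2g_p(1-s/2-t)-g_q(1+s),\qquad g_p(x)=x\log\sum_ip_i^{1/x},
\end{equation}
where $g_p$ is extended continuously to $x=0$. For $x>0$ let $\tilde p$ be the
distribution proportional to $p^{1/x}$. Then $g_p'(x)=S(\tilde p)>0$ and
$g_p''(x)=x^{-3}\ln2\cdot\operatorname{Var}_{\tilde p}(\log p)>0$, and the same
holds for $q$.

So $\Lambda$ is continuous on $\Delta$ and has a negative definite Hessian in the
interior. An interior point $(s,t)$ is therefore the unique maximizer for
$(E,C)=\nabla\Lambda(s,t)$, and here $C=2g_p'(1-s/2-t)>0$. The image of
$\nabla\Lambda$ is open. The suprema in \eqref{eq:edges} are attained on the
boundary of $\Delta$, so they are strictly smaller than $G(E,C)$.
\end{proof}

\section{Exact exponent for coherent state merging}

\begin{definition}[State merging with quantum messages]
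For $Q\ge0$, define $F_n(E,C,Q)$ as in Definition~\ref{def:merge}, except that
Alice may also send quantum registers whose dimensions have product at most
$2^{nQ}$.
\end{definition}

Coherent state merging, or the fully quantum Slepian--Wolf protocol \cite{adhw},
is the case of a single quantum message with entanglement gain $-E$. Exponential
bounds for its two rates were given in Ref.~\cite{lwd}.

\begin{theorem}[Exact exponent with quantum communication]\label{thm:coherent}
For every finite-dimensional pure state and all $E\in\mathbb R$ and $C,Q\ge0$,
\begin{equation}
2^{-nG(E+Q,\,C+2Q)}\lesssim F_n(E,C,Q)^2\le2^{-nG(E+Q,\,C+2Q)} .
\end{equation}
A one-way protocol attains the lower bound. For $C=0$ it uses one quantum message
and no prior entanglement.
\end{theorem}

\begin{proof}
Teleporting the quantum messages shows that $F_n(E,C,Q)\le F_n(E+Q,C+2Q)$, which
gives the upper bound. For the lower bound let $D_1=\lfloor2^{nC/2}\rfloor$ and
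$D_2=\lfloor2^{nQ}\rfloor$. Then $D=D_1D_2$ and $\eta=2^{-nE}/D_2$ satisfy
\eqref{eq:choice} for the rates $(E+Q,C+2Q)$, so \eqref{eq:achieve} applies. Alice
teleports a factor of dimension $D_1$ of her message and sends the other factor
directly. This gives $K=D_1$, $M=D_1^2\le2^{nC}$ and
$K/L\le D_1/(\eta D)=2^{nE}$.
\end{proof}

\section{Exact exponent for several senders}

\begin{definition}[Multiparty state merging]
Let $\psi$ be a pure state on
$\cV=A^{(1)}\otimes\dots\otimes A^{(m)}\otimes B\otimes R$, with $R$ restricted to
the support of $\psi_R$. Sender $i$ holds $A^{(i)}$ and shares $\Phi_{K_i}$ with
Bob. The $m+1$ parties use LOCC with finitely many rounds and unlimited
communication. In the target state Bob holds all of $\psi$ except $R$, and he
shares $\Phi_{L_i}$ with sender $i$. For
$\mathbf E=(E_1,\dots,E_m)\in\mathbb R^m$, let $F_n(\mathbf E)$ be the supremum of
the fidelity for $\psi^{\otimes n}$ subject to $K_i/L_i\le2^{nE_i}$ for all $i$.
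\end{definition}

For $I\subseteq\{1,\dots,m\}$, let $A^{(I)}$ collect the systems of the senders in
$I$, and let $E_I=\sum_{i\in I}E_i$. The achievable rates are those with
$E_I\ge S(A^{(I)}|A^{(I^c)}B)_\psi$ for all $I$ \cite{how,dutil,colomer}. The
conditioning systems now overlap, so their filters need not commute. We use
general analytic discs in place of powers of commuting operators, as is done in
the interpolation of families of norms \cite{ccrsw}. For $v\in\cV$ define
\begin{equation}
N(v)=\min_{I\subseteq\{1,\dots,m\}}2^{E_I/2}\|v\|_{A^{(I)}R,1},\qquad
\log\widehat N(v)=\inf_f\int_0^{2\pi}\log N\big(f(e^{i\vartheta})\big)
\frac{d\vartheta}{2\pi}.
\end{equation}
The infimum is over $\cV$-valued maps $f$ that are holomorphic near the closed
unit disc and satisfy $f(0)=v$. As before, $\ket T=\psi_R^{1/2}\ket\psi$.

\begin{theorem}[Exact exponent for several senders]\label{thm:multi}
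For every finite-dimensional pure state and every $\mathbf E\in\mathbb R^m$, we
have $F_n(\mathbf E)\le\widehat N(T)^n$ for all $n$, and
\begin{equation}
\lim_{n\to\infty}-\frac1n\log F_n(\mathbf E)^2=-2\log\widehat N(T).
\end{equation}
One classical message from each sender to Bob suffices to attain this exponent.
\end{theorem}

We use two facts from complex analysis. The first is Poletsky's theorem
\cite{poletsky}: if $h:\cV\to[-\infty,\infty)$ is upper semicontinuous, then
$v\mapsto\inf_f\int h(f(e^{i\vartheta}))\,d\vartheta/2\pi$, with $f$ as above, is
plurisubharmonic or identically $-\infty$. The second is that the polynomial hull
of a compact set $\cK\subset\cV$ equals its plurisubharmonic hull
\cite[Theorem~4.3.4]{hormander}. That is, if $h(v)>\sup_\cK h$ for some
plurisubharmonic $h$ on $\cV$, then $|P(v)|>\sup_\cK|P|$ for some holomorphic
polynomial $P$.

\begin{proof}
Define $J$ by \eqref{eq:J}, with $\Phi_K=\bigotimes_i\Phi_{K_i}$ and
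$\Phi_L=\bigotimes_i\Phi_{L_i}$. Fix $I$. Regard the senders in $I$ as Alice, and
all other parties as Bob. For $i\notin I$, this Bob prepares $\Phi_{K_i}$ himself
and discards the registers meant for $\Phi_{L_i}$. Discarding replaces
$\Phi_{L_i}$ by $\eye$ in \eqref{eq:J}, which can only increase $J$. So
Lemma~\ref{lem:J} gives $J\le2^{nE_I}\sigma^{-1}$ for every invertible state
$\sigma$ on $(A^{(I^c)}B)^n$. By \eqref{eq:holder}, and minimizing over $I$,
\begin{equation}
\|J^{1/2}v^{\otimes n}\|\le N(v)^n\qquad(v\in\cV).
\end{equation}
If $f(0)=T$, the function $z\mapsto\log\|J^{1/2}f(z)^{\otimes n}\|$ is subharmonic
and equals $\log F$ at $z=0$. Hence
$\log F\le n\int\log N(f(e^{i\vartheta}))\,d\vartheta/2\pi$, which proves the
upper bound.

For achievability, note that $N(v)\ge c\|v\|$ for some $c>0$. Since
$\log\|\cdot\|$ is plurisubharmonic, $c\|v\|\le\widehat N(v)\le N(v)$. Both $N$
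and $\widehat N$ are absolutely homogeneous, and $\log\widehat N$ is
plurisubharmonic by Poletsky's theorem. Let $0<\gamma<\widehat N(T)$ and
$\cK=\{v:N(v)\le1\}$. Then $\log\widehat N$ separates $T/\gamma$ from the compact
set $\cK$. So there is a polynomial $P_0$ with
$\sup_\cK|P_0|\le1<|P_0(T/\gamma)|$.

The set $\cK$ is invariant under multiplication by phases. By Cauchy's estimate,
each homogeneous part of $P_0^j$ is therefore bounded by $1$ on $\cK$. There are
at most $j\deg P_0+1$ such parts, so for large $j$ one of them exceeds $1$ in
modulus at $T/\gamma$. Call this part $P$, and let $k\ge1$ be its degree. Then
$|P|\le N^k$ and $|P(T)|>\gamma^k$.

The linear form $\ell(v)=c\braket{T|v}/\|T\|$ satisfies $|\ell|\le N$ and
$\ell(T)>0$. The polynomial $P^{\lfloor n/k\rfloor}\ell^{\,n\bmod k}$ is
homogeneous of degree $n$, so it equals $\braket{\xi|v^{\otimes n}}$ for a
symmetric vector $\xi\in\cV^{\otimes n}$. Its modulus is at most $N(v)^n$. By
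construction and by Lemma~\ref{lem:definetti},
\begin{equation}\label{eq:xi}
|\braket{\xi|T^{\otimes n}}|\ge c'\gamma^n,\qquad
\|\xi\|_{(A^{(I)}R)^n,\infty}^2\lesssim2^{nE_I}\quad\text{for all }I,
\end{equation}
where $c'>0$ does not depend on $n$.

Choose $K_i$ and $L_i$ with $K_i/L_i=2^{\lfloor nE_i\rfloor}$ and
$\min\{K_i,L_i\}=|A^{(i)}|^n$, and put $L=\prod_iL_i$. Let
$V=\bigotimes_iV_i$ be the isometry that Lemma~\ref{lem:signs} gives for $\xi$.
Its parameter $\lambda$ is $O(n)$. Sender $i$ applies $V_i$, teleports the factor
of dimension $K_i$, and keeps the factor $Y_i$ of dimension $L_i$. Write
$Y=Y_1\cdots Y_m$. Then
\begin{equation}
F^2\ge\frac{\|VT^{\otimes n}\|_{YR^n,1}^2}{L}
\ge\frac{|\braket{\xi|T^{\otimes n}}|^2}{L\,\|V\xi\|_{YR^n,\infty}^2}
\ge\frac{(c'\gamma^n)^2}
{\lambda^m\max_I\big(\|\xi\|^2_{(A^{(I)}R)^n,\infty}\prod_{i\in I}L_i/K_i\big)},
\end{equation}
where the first inequality is Lemma~\ref{lem:decoder}, the second follows from
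\eqref{eq:holder} and $V^\dagger V=\eye$, and the third is Lemma~\ref{lem:signs}
together with \eqref{eq:xi}. By \eqref{eq:xi}, the last denominator grows at most
polynomially in $n$. Thus $\liminf_nF_n(\mathbf E)^{1/n}\ge\gamma$, and we let
$\gamma$ increase to $\widehat N(T)$.
\end{proof}

\section{Conclusions}

For independent copies of a finite-dimensional pure state, the single function
$G$ determines the optimal merging fidelity up to a polynomial factor, at all
rates of entanglement and of forward classical and quantum communication. It
contains the exponents of Refs.~\cite{bcrt,gbt} as two edges and can exceed both.
We have not tried to find the exact power of $n$. For several senders our formula
involves only one copy of the state, but the optimization over discs is
infinite-dimensional, and classical communication is not counted. Removing either
limitation remains open.

\appendix

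\section{Auxiliary estimates}

\begin{lemma}\label{lem:round}
Let $p$ be a distribution on $k$ points, and let $n\ge1$. There are integers
$n_z\ge0$ with sum $n$, vanishing where $p$ does, such that
\begin{equation}
\sum_{z:p_z>0}|n_z-np_z|\log\frac1{p_z}\le k\,(\log n+\log k+1),
\end{equation}
and such that $n$ independent samples from $p$ have exactly these counts with
probability at least $e^{-k^2}(n+1)^{-k}$.
\end{lemma}

\begin{proof}
Let $*$ be a most likely point, so that $p_*\ge1/k$. Put
$n_z=\lfloor np_z\rfloor$ for $z\ne*$, and give the remainder to $*$. Then
$0\le n_*-np_*\le k$, so $*$ contributes at most $k\log k$ to the sum. Another
point contributes at most $\log n$ if $np_z\ge1$. If $np_z<1$, it contributes
$np_z\log n-np_z\log(np_z)\le\log n+1$.

The probability of the counts is at least
$(n+1)^{-k}\prod_{z:n_z>0}(np_z/n_z)^{n_z}$ \cite[Theorem~11.1.4]{ct}. The factors
with $z\ne*$ are at least $1$. The remaining factor is at least
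$(1+k^2/n)^{-n}\ge e^{-k^2}$.
\end{proof}

\begin{lemma}\label{lem:definetti}
Let $\xi\in(X\otimes Y)^{\otimes n}$ be a symmetric vector with
$|\braket{\xi|v^{\otimes n}}|\le\|v\|_{X,1}^n$ for all $v\in X\otimes Y$. Then
$\|\xi\|_{X^n,\infty}^2\le(n+1)^{|X|^2+|X||Y|}$.
\end{lemma}

\begin{proof}
Every permutation-invariant state on $X^n$ is at most
$(n+1)^{|X|^2}\int\sigma^{\otimes n}d\sigma$, for a fixed probability measure on
the states of $X$ \cite{ckr}. We apply this to the normalized projector onto the
top eigenspace of $\xi_{X^n}$ and get
\begin{equation}
\|\xi\|_{X^n,\infty}^2\le(n+1)^{|X|^2}\max_\sigma
\|(\sqrt\sigma)^{\otimes n}\xi\|^2 .
\end{equation}
The vector $(\sqrt\sigma)^{\otimes n}\xi$ is symmetric. The projector onto the
symmetric subspace is $g\int(\proj y)^{\otimes n}dy$, where $y$ is a uniformly
random unit vector and $g\le(n+1)^{|X||Y|}$. Hence
\begin{equation}
\|(\sqrt\sigma)^{\otimes n}\xi\|^2
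=g\int|\braket{\xi|(\sqrt\sigma\,y)^{\otimes n}}|^2\,dy\le g,
\end{equation}
because $\|\sqrt\sigma\,y\|_{X,1}\le\|\sqrt\sigma\|_2\,\|y\|=1$.
\end{proof}

The last lemma is a form of the iterated noncommutative Khintchine inequality
(compare \cite{hp}). We use the following bound of Tropp
\cite[Theorem~1.5]{tropp}. Let $H_j$ be $d_1\times d_2$ matrices, not all zero,
and let $\varepsilon_j$ be independent uniform signs. For $\lambda>0$,
\begin{equation}\label{eq:tropp}
\Pr\Big[\big\|\textstyle\sum_j\varepsilon_jH_j\big\|_\infty^2\ge\lambda
\max\big\{\|\sum_jH_jH_j^\dagger\|_\infty,\|\sum_jH_j^\dagger H_j\|_\infty\big\}
\Big]\le(d_1+d_2)\,e^{-\lambda/2}.
\end{equation}

\begin{lemma}\label{lem:signs}
Let $\xi$ be a nonzero vector on $X_1\cdots X_mBR$, and let $K_i$ and $L_i$ be
positive multiples of $|X_i|$. Put $\lambda=2\ln(2^{m+1}|B||R|\prod_iK_iL_i)$.
There are isometries $V_i:X_i\to\bar X_iY_i$, with $|\bar X_i|=K_i$ and
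$|Y_i|=L_i$, such that $V=\bigotimes_iV_i$ satisfies
\begin{equation}
\|V\xi\|_{Y_1\cdots Y_mR,\infty}^2\le\lambda^m\max_{I\subseteq\{1,\dots,m\}}
\frac{\|\xi\|_{X_IR,\infty}^2}{\prod_{i\in I}K_i\prod_{i\notin I}L_i},
\end{equation}
where $X_I=\bigotimes_{i\in I}X_i$.
\end{lemma}

\begin{proof}
We choose the isometries in order. Let $\xi'=V_1\cdots V_{i-1}\xi$ and $d=|X_i|$.
With independent uniform signs $\varepsilon_{jl}$, put
\begin{equation}
V_i\ket k=\sqrt{\frac d{K_iL_i}}\sum_{j+l\equiv k\ (\mathrm{mod}\ d)}
\varepsilon_{jl}\ket j_{\bar X_i}\ket l_{Y_i}.
\end{equation}
These are unit vectors with disjoint supports, so $V_i$ is an isometry.

Fix $I\subseteq\{i+1,\dots,m\}$ and let $Z=Y_1\cdots Y_{i-1}X_IR$. Write
$\xi'=\sum_k\ket k_{X_i}\otimes\xi_k$, and arrange each $\xi_k$ as a matrix whose
columns are indexed by $Z$. With columns indexed by $Y_iZ$, the vector $V_i\xi'$
is the matrix $\sum_{j,l}\varepsilon_{jl}H_{jl}$, where
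$H_{jl}=\sqrt{d/(K_iL_i)}\,\ket j\!\bra l\otimes\xi_{(j+l)\bmod d}$. We compute
\begin{equation}
\sum_{j,l}H_{jl}H_{jl}^\dagger=\frac{\eye}{K_i}\otimes\sum_k\xi_k\xi_k^\dagger,
\qquad
\sum_{j,l}H_{jl}^\dagger H_{jl}=\frac{\eye}{L_i}\otimes\sum_k\xi_k^\dagger\xi_k .
\end{equation}
By \eqref{eq:tropp}, except with probability at most $2^{-m}$,
\begin{equation}
\|V_i\xi'\|_{Y_iZ,\infty}^2\le\lambda\max\Big\{
\frac{\|\xi'\|_{X_iZ,\infty}^2}{K_i},\ \frac{\|\xi'\|_{Z,\infty}^2}{L_i}\Big\}.
\end{equation}
There are at most $2^{m-1}$ sets $I$, so one choice of signs works for all of
them. Applying these inequalities for $i=m,m-1,\dots,1$ proves the lemma.
\end{proof}

\end{document}
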